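\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\void}{\unlhd}
\newcommand{\SOL}{\mathit{SOL}}
\newcommand{\bel}{\mathit{below}}
\newcommand{\abv}{\mathit{above}}
\newcommand{\Stwo}{\ensuremath{\Sigma^p_2}}
\newcommand{\Ptwo}{\ensuremath{\Pi^p_2}}
\newcommand{\Dtwo}{\ensuremath{{\rm D}^p_2}}
\newcommand{\Th}[1]{\ensuremath{\Theta^p_{#1}}}
\newcommand{\PPNP}{\ensuremath{{\rm PP}^{\rm NP}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\sloppy

\title{On the Complexity of $k$-th Best and Other-Best Abductive Explanations
over Finite Boolean Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
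Liberatore and Schaerf established the complexity of checking and relevance for
second-best explanations of unrestricted propositional theories, and asked about
$k$-th best explanations. We classify both problems for every fixed $k\geq 2$
and for $k\geq 2$ given in the input, under the void, subset and cardinality
orderings, over every finite Boolean constraint language. For the same languages
we classify the existence of a minimal explanation other than some given ones.
We also answer their second question: given explanations can be eliminated from
an unrestricted problem in polynomial time whenever they can be eliminated at
all.
\end{abstract}

\section{Introduction}

Abduction is reasoning from effects back to their possible causes. A technician
who is told that a server does not answer may suppose that a cable is unplugged,
that a disk is full, or that two redundant power supplies have failed together.
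Each supposition explains the observation, and the technician tries them in
order of plausibility. Since the first may be wrong, the later positions in this
order matter too.

Much is known about the cost of a single explanation. After the early results of
Selman and Levesque~\cite{sl} and Bylander et al.~\cite{byl}, Eiter and
Gottlob~\cite{eg} located the main problems in the polynomial hierarchy.
Creignou and Zanuttini~\cite{cz} and Nordh and Zanuttini~\cite{nz} classified
the existence of an explanation according to the constraints allowed in the
theory, and Schmidt et al.~\cite{facets} did the same for subset-minimal
relevance in all but two cases. Other work deals with many explanations at once.
Eiter and Makino~\cite{em} studied their generation from Horn theories, Creignou
et al.~\cite{enum} their enumeration in general, and Hermann and
Pichler~\cite{hp} their number. Schmidt et al.~\cite{rep} considered whether all
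explanations lie within a given positive distance of some known ones. For
Bayesian networks, the $k$-th most probable explanation was analyzed by
Kwisthout et al.~\cite{kbg}.

The closest work is that of Liberatore and Schaerf~\cite{ls}. They assume that
some minimal explanations are given, and call second-best those that are minimal
among the rest. For unrestricted theories they show that checking a second-best
explanation is DP-complete under the void and subset orderings and
\Ptwo-complete under cardinality. Relevance is \Stwo-complete in the first two
cases and \Th{3}-complete in the third. They leave two questions open: the
complexity of the $k$-th best explanation when the previous ones are not given,
and the existence of a reduction that eliminates given explanations while
preserving all others.

The present article answers both questions, the first for the same two decision
problems. It extends the classification in two directions at once:
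\begin{itemize}
\item from the second position to every position $k\geq 2$, whether fixed,
written in unary or written in binary;
\item from unrestricted theories to the theories over each finite Boolean
constraint language.
\end{itemize}

The outcome is Table~\ref{t-kth}. For unrestricted theories and fixed $k\geq 2$,
checking is \Stwo-complete under the void and subset orderings and
\Dtwo-complete under cardinality. With $k$ in binary the distinctions between
orderings, and between checking and relevance, disappear: depending only on the
language, all six problems are polynomial, PP-complete or \PPNP-complete.

Table~\ref{t-other} classifies the existence of a minimal explanation other than
some given ones. Under the subset ordering this problem may depend on how many
explanations are given, and for one group of languages it is equivalent to
hypergraph dualization. The constructions also settle the languages for which
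the bounds in~\cite{rep} do not match.

\section{Definitions}

We use the formalization of abduction adopted in~\cite{ls}.

\begin{definition}
A {\em problem of abduction} $P=\langle H,M,T\rangle$ consists of a
propositional formula $T$ and two disjoint sets of variables, the hypotheses $H$
and the manifestations $M$. A set $A\subseteq H$ is a {\em solution} if
$T\wedge A$ is satisfiable and $T\wedge A\models M$. The set of solutions is
$\SOL(P)$.
\end{definition}

Sets of variables are read as conjunctions, and $M$ may be empty. For brevity,
the two requirements are phrased as ``$A$ is consistent'' and ``$A$ entails
$M$''. The first is inherited by subsets and the second by supersets. Hence
$\SOL(P)$ is {\em convex}: if $A\subseteq B\subseteq A'$ and $A,A'$ belong to
it, so does $B$.

Solutions are compared in three ways. Under $\subseteq$, a solution is strictly
preferred to its proper supersets. Under $\leq$, it is strictly preferred to the
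solutions with more elements. Under the void ordering $\void$, it is strictly
preferred to none. A member of a family is {\em minimal} if no member is
strictly preferred to it.

\subsection{$k$-th Best Solution}

Repeating the choice of a best remaining solution produces a list of all
solutions. Ties may be broken in any way.

\begin{definition}
A {\em ranking} is a list of all solutions, without repetitions, in which each
is minimal among those not listed before it. A solution is {\em $k$-th best} if
it has position $k$ in some ranking.
\end{definition}

For $k=2$ these are the sets that are second-best in the sense of~\cite{ls} for
some choice of one given minimal solution.

\subsection{Computational Problems of Abduction}

Three problems are studied, each under the three orderings.
\begin{itemize}
\item Checking: given $P$, a set $A\subseteq H$ and $k\geq 2$, is $A$ a $k$-th
best solution?
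\item Relevance: given $P$, $h\in H$ and $k\geq 2$, is $h$ in some $k$-th best
solution?
\item Other-best existence: given $P$ and a nonempty list $L$ of minimal
solutions, is there a minimal solution not in $L$?
\end{itemize}
As in~\cite{ls}, the correctness of $L$ is assumed rather than tested. All our
reductions produce correct lists. A result holds for {\em small} $k$ if
membership holds when $k$ is given in unary and hardness holds for each fixed
$k\geq 2$.

\subsection{Restricted Theories}
\label{s-lang}

A {\em language} $\Gamma$ is a fixed finite set of nonempty Boolean relations. A
problem is {\em over} $\Gamma$ if $T$ is a conjunction of relations of $\Gamma$
applied to variables, possibly repeated. The language is Horn, dual Horn, Krom
or affine if all its relations are conjunctions of, respectively, Horn clauses,
dual Horn clauses, clauses of at most two literals, or linear equations modulo
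two. In these four cases it is {\em Schaefer}. A relation is 1-valid (0-valid)
if it contains the tuple of all ones (zeros), and a language is 1-valid if all
its relations are.

\begin{definition}
The {\em type} of $\Gamma$ is the number of the first case that applies:
\begin{enumerate}
\item all relations are conjunctions of positive clauses, unit clauses and
equalities, or all are conjunctions of unit clauses, equalities and
disequalities;
\item all relations are conjunctions of negative clauses, unit clauses and
equalities;
\item $\Gamma$ is dual Horn;
\item $\Gamma$ is 1-valid and affine;
\item $\Gamma$ is 1-valid and Horn;
\item $\Gamma$ is Schaefer;
\item $\Gamma$ is 1-valid;
\item none of the above.
\end{enumerate}
Types 1--6 have {\em level} 1, and types 7 and 8 have level 2.
\end{definition}

For example, among clauses of at most three literals the definite ones form a
language of type 5, the Horn ones a language of type 6, and all of them a
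language of type 8. At level 1, whether a set is a solution can be tested in
polynomial time~\cite{schaefer}. For arbitrary $T$ it can be tested with two
calls to an NP oracle.

We say that $\Gamma$ {\em expresses} a relation if the relation is equivalent to
an existentially quantified formula over $\Gamma$. Substituting such a
definition into $T$, with fresh auxiliary variables, does not change the
solutions. The following facts are read off Post's lattice~\cite{brsv,ckz}. Sums
of variables are modulo two.

\begin{center}
\small
\begin{tabular}{clp{9cm}}
type & co-clone includes & $\Gamma$ expresses\\ \hline
2 & ${\rm IS}_1^2$ & $\neg x\vee\neg y$\\
3 & IM & $x\to y$\\
4 & IL & $x+y+z+w=0$\\
5 & IE & $x\wedge y\to z$\\
6 & ${\rm IS}_{11}^2$, ${\rm IL}_0$ or ${\rm IL}_3$ &
 (a) $x\to y$ and $\neg x\vee\neg y$; or (b) $x+y+z=0$; or
 (c) $x+y+z+w=0$ and $x\neq y$\\
7 & IN & all 1-valid relations closed under complementing tuples\\
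8 & ${\rm IN}_2$ or ${\rm II}_0$ & all relations closed under complementing
tuples, or all 0-valid relations
\end{tabular}
\end{center}

The lattice allows equalities in definitions, but they are not needed here (see
also~\cite{facets}). They can be removed by identifying variables whenever the
defined relation has no two coordinates that are always equal, as is the case
for the relations written out above. Thus every language of type 3--8 expresses
$x\to y$ or $x+y+z+w=0$, and either of these expresses equality.

By chaining through auxiliary variables, $x+y+z+w=0$ expresses all homogeneous
equations with an even number of variables. Likewise, case (b) gives all
homogeneous equations, case (c) all equations with an even number of variables,
and $x\wedge y\to z$ all definite rules with a nonempty body. These definitions
have linear size.

\subsection{Computational Complexity}

Reductions are polynomial-time and many-one. DP contains the intersections of a
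problem in NP with one in coNP, and \Dtwo\ those of a problem in \Stwo\ with one
in \Ptwo. The classes \Th{2} and \Th{3}, the latter also written
$\Delta^p_3[\log n]$, contain the problems solvable in polynomial time with one
round of parallel queries to NP and to \Stwo, respectively. Deciding whether at
least $K$ strings of a given length satisfy a predicate, with $K$ in binary, is
in PP if the predicate is polynomial, and in \PPNP\ if it is polynomial with an
NP oracle. Both classes are closed under polynomial-time truth-table reductions,
by the theorem of Fortnow and Reingold~\cite{fr}, which relativizes.

The two levels can often be treated together. A {\em condition of level 1} is a
Boolean circuit $C(X)$. A {\em condition of level 2} has the form
$C(X)=\forall Y\,\varphi(X,Y)$ for a circuit $\varphi$. Its models are
assignments to $X$, and we assume $|X|\geq 2$. Each of the following problems is
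complete for the first class named at level 1 and for the second at
level~2~\cite{w86,w90,toran}:
\begin{description}
\item[(C1)] $C$ has a model: NP, \Stwo;
\item[(C2)] $C$ has a model and $C'$ has none: DP, \Dtwo;
\item[(C3)] given $C_1,\ldots,C_r$, where $C_r$ has a model, the least $i$ such
that $C_i$ has a model is odd: \Th{2}, \Th{3};
\item[(C4)] $C$ has at least $K\geq 1$ models: PP, \PPNP.
\end{description}
For (C3), take a machine with $p$ parallel queries. For $j=p,\ldots,0$, list
first the statement ``some $j$ queries are positive, and the machine accepts if
just these are answered yes'', and then ``some $j$ queries are positive''. The
first true statement has an odd index exactly when the machine accepts.

Three operations on conditions are used.
\begin{enumerate}
\item {\em Padding} adds unused variables, so that a condition with a model has
at least $k$ models.
\item {\em Planting} turns $C$ into
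$C^+=(s\wedge C)\vee(\neg s\wedge\bigwedge_{x\in X}\neg x)$ for a new variable
$s$. This has the same level and exactly one more model, which is known.
\item The {\em clausal form} of a condition of level 1 is the usual 3CNF with a
variable for each gate, together with $x\vee\neg x$ for each of its variables.
Its models correspond one-to-one to those of $C$.
\end{enumerate}

\section{Eliminating Known Solutions}

This section shows how to build a problem with a prescribed set of solutions. A
family of subsets of $H$ has an {\em NP test} if it is given as
$\{A\mid\exists Z\,\varphi(A,Z)\}$ for a circuit $\varphi$, where $A$ is
identified with its characteristic vector. A {\em coNP test} uses $\forall$
instead. Detaching the hypotheses from the theory by implications comes
from~\cite[Lemma~1]{ls}. Simulating a constant by a forced variable is a usual
device in classifications such as~\cite{nz}.

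\begin{lemma}
\label{l-real}
Let $\cD\subseteq 2^H$ be closed under subsets and have an NP test, and let
$\cU\subseteq 2^H$ be closed under supersets and have a coNP test. In polynomial
time one can build:
\begin{enumerate}
\item a problem with hypotheses $H$ whose set of solutions is $\cD\cap\cU$;
\item a problem over $\Gamma$ whose solutions are the sets $A\cup\{u'\}$ with
$A\in\cD\cap\cU$, for a new hypothesis $u'$, provided that $\Gamma$ has type 8,
or has type 7 and $\cD=2^H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H'$ and $H''$ be copies of $H$. The tests give two 3CNFs on disjoint
variables. The first, $F'$, is satisfiable with $H'$ set to $B$ exactly when
$B\in\cD$; it is empty if $\cD=2^H$. The second, $F''$, is satisfiable with
$H''$ set to $B$ exactly when $B\notin\cU$. Let $M=\{t\}$ and
\[
T=\bigwedge_{h\in H}\big((h\to h')\wedge(h\to h'')\big)\wedge F'\wedge
\bigwedge_{c\in F''}(c\vee t).
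\]
Then $T\wedge A$ is satisfiable if and only if some superset of $A$ is in $\cD$,
that is, $A\in\cD$. In that case $T\wedge A\wedge\neg t$ is satisfiable if and
only if some superset of $A$ is outside $\cU$, that is, $A\notin\cU$. This
proves the first part.

For the second, let $u$ be a new variable and let $\bar c$ be the clause $c$
with all literals complemented. If $\Gamma$ has type 7, or expresses all
relations closed under complement, replace each clause $c$ of $T$ by
$(u\to c)\wedge(\neg u\to\bar c)$. This relation is closed under complement. It
is 1-valid if $c$ has a positive literal, as all clauses do when $F'$ is empty.
For the remaining languages replace $c$ by the 0-valid relation $u\to c$. Only
finitely many relations arise, and $\Gamma$ expresses them. Finally add the
constraint $u'=u$, the hypothesis $u'$ and the manifestation $u$.

With $u$ and $u'$ true the new theory is $T$, so $A\cup\{u'\}$ is a solution if
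and only if $A\in\cD\cap\cU$. Suppose some $A\subseteq H$ were a solution. It
would entail $u$, so $T$ would be satisfiable. Hypotheses occur only negatively
in $T$, so $T$ would have a model making all of them false. Complementing this
model and making $u$ and $u'$ false satisfies both $A$ and the new theory, a
contradiction.
\end{proof}

A hypothesis that belongs to all solutions affects neither their number nor
their order. We therefore leave $u'$ implicit when applying the lemma. Its first
application answers the second question of~\cite{ls}, for unrestricted theories
and arbitrary lists of solutions.

\begin{theorem}
\label{t-elim}
Let $L$ be a list of solutions of $P$ and let $\cR=\SOL(P)\setminus L$. A
problem $P'$ with $\SOL(P')=\cR$ exists if and only if $\cR$ is convex, and in
that case it can be built from $P$ and $L$ in polynomial time. This always
applies when the members of $L$ are $\subseteq$-minimal or $\leq$-minimal.
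\end{theorem}

\begin{proof}
Convexity is necessary, since every set of solutions is convex. It is preserved
by removing $\subseteq$-minimal members, and $\leq$-minimal solutions are
$\subseteq$-minimal.

Assume that $\cR$ is convex. Call $A\in L$ {\em low} if it includes no member of
$\cR$, and {\em high} if it is included in no member of $\cR$. By convexity each
member of $L$ is low or high.

A set $A\in L$ is not low if and only if $M$ is entailed by some set
$A'\setminus\{h\}\notin L$ with $A'\in L$ and $h\in A'\subseteq A$. Indeed, such
a set is consistent, and so belongs to $\cR$. Conversely, descend from $A$ to a
member of $\cR$ one element at a time. All sets on the way are solutions, and
the first one outside $L$ has the stated form. Hence ``not low'' is a
disjunction of polynomially many entailments, which is in coNP. Symmetrically,
$A$ is not high if and only if some set $A'\cup\{h\}\notin L$ with
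$A\subseteq A'\in L$ is consistent, which is in NP.

Let $\cU$ contain the sets that entail $M$ and are included in no low member of
$L$. Let $\cD$ contain the consistent sets that include no high member of $L$.
These families satisfy the assumptions of Lemma~\ref{l-real}. Their intersection
contains $\cR$, contains only solutions, and contains no member of $L$. It is
therefore $\cR$.
\end{proof}

One family recurs in the hardness proofs. Given a condition $C(X)$ with $|X|=n$,
let $H_X$ have a hypothesis for each of the $2n$ literals over $X$, as in the
reductions of~\cite{eg}. The sets $\{x,\neg x\}$ are called {\em pairs}, and an
assignment is identified with the set of its true literals. Let $\cU_C$ contain
the subsets of $H_X$ that meet every pair and either include a pair or are a
model of $C$. This family is closed under supersets and has a coNP test. Its
members have at least $n$ elements, and those with exactly $n$ are the models of
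$C$.

\section{$k$-th Best Solution}

In this section we prove the classification in Table~\ref{t-kth}. The last row
also holds for unrestricted theories, because its membership proofs make no
assumption on $T$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{c|cccc|c}
 & \multicolumn{4}{c|}{small $k\geq 2$} & $k$ in binary\\
type & checking $\void$, & checking & checking & relevance & all six\\
 & relevance $\void,\subseteq$ & $\subseteq$ & $\leq$ & $\leq$ & problems\\
\hline
1 & P & P & P & P & P\\
2 & P & P & P & P & PP\\
3, 4, 5 & P & P & DP & \Th{2} & PP\\
6 & NP & NP & DP & \Th{2} & PP\\
7 & coNP & DP & \Dtwo & \Th{3} & \PPNP\\
8 & \Stwo & \Stwo & \Dtwo & \Th{3} & \PPNP
\end{tabular}
\caption{$k$-th best solutions. Entries other than P denote completeness.}
\label{t-kth}
\end{table}

The first step replaces rankings by counts. Let $N$ be the number of solutions
and $N_s$ the number of those with at most $s$ elements. For a solution $A$, let
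$\bel(A)$ be the number of solutions strictly preferred to $A$, and $\abv(A)$
the number of those to which $A$ is strictly preferred. The first part of the
next lemma is a familiar fact on linear extensions. The second depends on
convexity, and fails for $k=1$.

\begin{lemma}
\label{l-rank}
Let $k\geq 2$.
\begin{enumerate}
\item A solution $A$ is $k$-th best if and only if $\bel(A)<k\leq N-\abv(A)$.
\item Under $\void$ and $\subseteq$, a hypothesis $h$ is in a $k$-th best
solution if and only if $k\leq N$ and some solution contains $h$.
\item Under $\leq$, it is in a $k$-th best solution if and only if it is in a
solution of a size $s$ such that $N_{s-1}<k\leq N_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds in the first part are clearly necessary. Conversely, start a ranking
with the solutions strictly preferred to $A$. Continue with those, other than
$A$, to which $A$ is not strictly preferred, always taking a minimal one. This
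reaches every length from $\bel(A)$ to $N-\abv(A)-1$, and $A$ can come next at
each of these lengths. The third part and the case of $\void$ follow.

For $\subseteq$, let $k\leq N$ and let $A$ be $\subseteq$-minimal among the
solutions containing $h$. If $B\subset A$ is a solution, then $B\cup\{h\}$ is a
solution by convexity, and so equals $A$. Thus $\bel(A)\leq 1$, and some ranking
has $A$ among its first $k$ members. Among these $k$ members choose one that is
maximal and includes $A$. Moving it to position $k$ gives another ranking.
\end{proof}

The next two lemmas provide the algorithms. For $I\subseteq J\subseteq H$, let
$S[I,J]$ be the set of solutions $A$ with $I\subseteq A\subseteq J$. The use of
classes of equivalent variables for types 1 and 2 follows~\cite{facets}.

\begin{lemma}
\label{l-easy}
\begin{enumerate}
\item For types 1--5, $S[I,J]$ can be listed with polynomial delay.
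\item For types 1 and 2, so can its members of size at most $s$. If a solution
exists, one can compute in polynomial time disjoint sets $E_1,\ldots,E_q$ such
that the minimal solutions, under both $\subseteq$ and $\leq$, are the sets made
of one element of each $E_i$.
\item For type 1, the members of $S[I,J]$ of each size can be counted in
polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $T$ is satisfiable. Listing by backtracking on the hypotheses
needs only a polynomial test for whether an interval contains a solution, or one
of size at most $s$.

For types 3--5, let $H^+$ be the set of hypotheses that are individually
consistent. Then $H^+$ is consistent, because the models of $T$ are closed under
coordinatewise disjunction or include the assignment of all ones. So $S[I,J]$ is
nonempty if and only if $I\subseteq H^+$ and $J\cap H^+$ is a solution.

For types 1 and 2, we claim that if a consistent $A$ entails a variable $m$ and
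$T\not\models m$, then $A$ contains a variable equivalent to $m$ under $T$. Join
two variables if they occur in an equality or disequality of $T$, and let $Q$ be
the component of $m$. If $A$ meets $Q$, it contains a variable equivalent or
opposite to $m$, and the second is impossible. Suppose that $A$ misses $Q$, and
consider the three forms of $T$.
\begin{itemize}
\item With negative clauses, $Q$ has no positive unit clause, so the least model
of $T\wedge A$ makes $m$ false.
\item With disequalities, $Q$ has no unit clause, so flipping $Q$ in a model of
$T\wedge A$ makes $m$ false.
\item With positive clauses, take the disjunction of a model $\mu$ of
$T\wedge\neg m$ and a model of $T\wedge A$, and reset $Q$ to false. The result
lies between $\mu$ and the disjunction and respects the equalities, so it
satisfies $T\wedge A\wedge\neg m$.
\end{itemize}
Each case contradicts the entailment, which proves the claim.

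Take the distinct equivalence classes of the manifestations not entailed by $T$,
and let $E_1,\ldots,E_q$ be their intersections with $H$. By the claim, the
solutions are the consistent sets meeting every $E_i$. Add to $I$ one element of
$J\cap E_i$ for each $E_i$ that $I$ misses. If this is impossible, $S[I,J]$ is
empty. Otherwise the resulting set is equivalent under $T$ to $I\wedge M$,
whatever the choices. It is therefore a solution if $S[I,J]$ is nonempty, and it
then has the least size in $S[I,J]$. The first two parts follow.

For type 1, assume $S[I,J]$ is nonempty and discard the inconsistent hypotheses.
Put two hypotheses in the same block if $T$ makes them equivalent or opposite.
Each block has two sides, one possibly empty, and every $E_i$ is a side. A set
is consistent if and only if it meets at most one side of each block. For
positive clauses this follows from closure under disjunction, and for
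disequalities from the independence of the components. Membership in $S[I,J]$
is thus a separate requirement on each block. The admissible subsets of a block
are counted by size with binomial coefficients, and the resulting generating
polynomials are multiplied.
\end{proof}

\begin{lemma}
\label{l-few}
Let $T$ be arbitrary, let $B_1,\ldots,B_r\subseteq H$ be consistent, and let $j$
be in unary. Deciding whether fewer than $j$ solutions are included in some
$B_i$ is in NP.
\end{lemma}

\begin{proof}
Guess a family $\cF$ of fewer than $j$ sets. For each $B\notin\cF$ that is one
of the $B_i$, or results from deleting one element from a member of $\cF$, guess
a model of $T\wedge B$ that falsifies $M$. If there are fewer than $j$ solutions
in question, taking them as $\cF$ succeeds. Conversely, if a guess succeeds,
descend from $B_i$ to any solution included in it, one element at a time. All
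sets on the way entail $M$, so by induction they are all in $\cF$.
\end{proof}

Hardness for types 6 and 8 comes from planting a solution that is isolated from
all others. The construction of~\cite[Lemma~1]{ls} does this with clauses by
which one hypothesis excludes the rest. Affine languages cannot express such
clauses, and need a different method.

\begin{lemma}
\label{l-isol}
Let $\Gamma$ have type 6 or 8 and let $C$ be a condition of its level. In
polynomial time one can build a problem over $\Gamma$ and a nonempty solution
$A_0$ that neither includes nor is included in any other solution. If $C$ has no
model, $A_0$ is the only solution. Otherwise there are at least as many other
solutions as models of $C$.
\end{lemma}

\begin{proof}
For type 8, apply Lemma~\ref{l-real} with $H=H_X\cup\{s\}$. Let $\cD$ consist of
$\{s\}$ and the subsets of $H_X$ that include no pair. Let $\cU$ consist of the
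sets containing $s$ and the members of $\cU_C$. The intersection consists of
$A_0=\{s\}$ and the models of $C$.

For type 6, let $F$ be the clausal form of $C$, with variables
$x_1,\ldots,x_n$. In case (a) of Section~\ref{s-lang}, the hypotheses are $s$
and the $2n$ literals. Negative binary clauses make $s$ exclude every literal,
and every literal exclude its opposite. Each clause of $F$ has a manifestation,
implied by $s$ and by each literal of the clause. The solutions are $\{s\}$ and
the models of $F$.

For cases (b) and (c), first allow arbitrary linear equations. The base
variables are $t$, the $x_i$, a variable $z_i$ for each $i$, and a variable
$y_c$ for each clause $c$. Every hypothesis and manifestation is a further
variable $v$ that names an equation $\phi=b$ on the base variables, and $T$
consists of the definitions $v+\phi=b+1$. The manifestations name $y_c=0$ and
$z_i=0$. The hypotheses name the following equations:
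\[
\begin{array}{l|l}
\mbox{in } A_0 & \mbox{not in } A_0\\ \hline
t=0 & t=1\\
x_i=0 & x_i=1\\
z_i+x_i=0 & z_i+t=1\\
y_c+t=0 & y_c+x_i=1 \mbox{ if } x_i\in c,\qquad
          y_c+x_i+t=1 \mbox{ if } \neg x_i\in c
\end{array}
\]
The set $A_0$ forces all base variables to zero. It is therefore a solution, and
it is inconsistent with every other hypothesis. Its linear forms are a basis,
and the expansions $y_c=(y_c+t)+t$ and $z_i=(z_i+x_i)+x_i$ use all of them.
Hence no proper subset of $A_0$ is a solution.

Let $A$ be any solution and $\mu$ a model of $T\wedge A$, so that all $y_c$ and
$z_i$ are zero in $\mu$. Since $A$ determines these variables, each of them
occurs in an equation of $A$. If $\mu(t)=0$, the equation for $z_i$ must be
$z_i+x_i=0$. Then all base variables are zero, so $A\subseteq A_0$ and $A=A_0$.
If $\mu(t)=1$, the equation for $y_c$ is in the right column, and says that a
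literal of $c$ is true. Then $\mu$ satisfies $F$. Conversely, extend a model of
$F$ by $t=1$ and $y_c=z_i=0$. The hypotheses true in this assignment determine
all base variables, so they form a solution. It differs from $A_0$ and from the
solutions given by other models.

It remains to move into $\Gamma$. Let $u$ be a new variable. In case (b), add
$u$ to the left and $1$ to the right of every equation of $T$ with right side
$1$. In case (c), do this for every equation with an odd number of variables.
Add the constraint $u'=u$, the hypothesis $u'$ and the manifestation $u$. Now
$\Gamma$ expresses all equations, and setting $u=1$ restores the old theory. So
$A\cup\{u'\}$ is a new solution whenever $A$ is an old one, and
$B\setminus\{u'\}$ is an old solution whenever $B$ is a new one. The set $A_0$
itself is not a new solution: its forms are independent, so it is consistent
with $u=0$. Hence $A_0\cup\{u'\}$ has the required properties.
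\end{proof}

The first two columns of the table can now be proved.

\begin{theorem}
\label{t-sub}
For small $k\geq 2$, checking and relevance under $\void$ and $\subseteq$ are
polynomial for types 1--5, NP-complete for type 6 and \Stwo-complete for type 8.
For type 7, checking under $\subseteq$ is DP-complete and the other three
problems are coNP-complete.
\end{theorem}

\begin{proof}
{\em Membership.} By Lemma~\ref{l-rank}, checking under $\void$ asks whether $A$
is a solution and $N\geq k$. Relevance asks whether $S[\{h\},H]$ is nonempty and
$N\geq k$. Checking under $\subseteq$ asks whether $A$ is a solution and:
\begin{itemize}
\item[(i)] fewer than $k$ solutions are included in some $A\setminus\{h\}$ with
$h\in A$;
\item[(ii)] at least $k-1$ solutions are included in some $H\setminus\{h\}$ with
$h\in A$.
\end{itemize}
For types 1--5, all this is decided by listing up to $k$ members of each
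interval, using Lemma~\ref{l-easy}. For types 6 and 8, guess the solutions that
are required to exist and test them, with an NP oracle for type 8, and verify
(i) by Lemma~\ref{l-few}.

For type 7 every set is consistent. Being a solution is then in coNP, and so are
$N\geq k$ and (ii) by Lemma~\ref{l-few}, while (i) is in NP. Moreover, $N\geq k$
implies that $H$ is a solution, so it implies relevance.

{\em Hardness.} For types 6 and 8, pad an instance $C$ of (C1) and apply
Lemma~\ref{l-isol}. Then $N\geq k$ if and only if $C$ has a model. Since
$\bel(A_0)=\abv(A_0)=0$, this is equivalent to $A_0$ being $k$-th best. It is
also equivalent to the relevance of any $h\in A_0$.

For type 7, let $C$ and $C'$ be conditions of level 1. Let $H=R\cup\{h\}$ with
$h\notin R$ and $2^{|R|}>k$. By Lemma~\ref{l-real} there is a problem in which
$B$ is a solution if and only if
\[
C'\mbox{ has no model, and }
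(h\in B,\mbox{ or } R\subseteq B,\mbox{ or $C$ has no model}).
\]
If $C'$ has a model there is no solution. Otherwise $R$ is a solution, and so
are the at least $k$ sets $R'\cup\{h\}$ with $R'\subset R$. Checking $R$ under
$\void$ and the relevance of $h$ are therefore coNP-hard. Under $\subseteq$,
when $C'$ has no model, $\bel(R)$ is zero if $C$ has a model and at least $k$ if
not. So $R$ is $k$-th best exactly when $(C,C')$ is a positive instance of (C2).
\end{proof}

The results for cardinality and for binary $k$ rest on one encoding. It turns
the models of a condition into the smallest solutions, and allows each
hypothesis to be given a weight.

\begin{lemma}
\label{l-weight}
Let $\Gamma$ have one of the types 3--8 and let $C(X)$ be a condition of its
level. There are a set $H_0$, a number $q\geq 1$ and a family
$\cF\subseteq 2^{H_0}$ closed under supersets such that:
\begin{enumerate}
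\item no member of $\cF$ has fewer than $q$ elements, and there is a bijection
$\sigma\mapsto A_\sigma$ from the models of $C$ to the members with $q$
elements;
\item each $x\in X$ has its own element $h_x\in H_0$, which is in $A_\sigma$ if
and only if $\sigma$ makes $x$ true;
\item given disjoint groups $G_h$ of odd size, one for each $h\in H_0$, there is
a problem over $\Gamma$ whose solutions are the sets $B\subseteq\bigcup_h G_h$
with $\{h\mid G_h\subseteq B\}\in\cF$.
\end{enumerate}
The objects $H_0$, $q$, $h_x$, $A_\sigma$ and the problem are computable in
polynomial time.
\end{lemma}

\begin{proof}
At level 2, take $H_0=H_X$, $q=|X|$ and $\cF=\cU_C$. The family in the third
part is closed under supersets and has a coNP test, so Lemma~\ref{l-real}
applies. At level 1, let $F$ be the clausal form of $C$. There are two cases.

Suppose $\Gamma$ expresses $x\to y$. Let $H_0$ be the set of literals over the
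variables of $F$, let $q$ be the number of these variables, and let $\cF$
contain the sets that meet every clause. The clauses $x\vee\neg x$ give the
first two parts. For each clause, and each choice of one element from the group
of each of its literals, introduce a manifestation implied by each chosen
element. There are polynomially many choices, since clauses have at most three
literals. A set meets all choices for a clause if and only if it includes the
whole group of one of its literals. This gives the third part.

Suppose $\Gamma$ expresses $x+y+z+w=0$. Let $q$ be the number of variables plus
the number of clauses of $F$, made odd by repeating a clause if necessary. The
elements of $H_0$ are all $(x,b)$ with $b\in\{0,1\}$, and all $(c,\tau)$ where
$\tau$ is an assignment to the variables of the clause $c$ that satisfies $c$.
Over the field of two elements, take independent vectors $e_x$, $e_c$ and
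$e_{x,c}$, the last for each variable $x$ of each clause $c$. Define
\[
v_{(x,b)}=e_x+b\sum_c e_{x,c},\qquad
v_{(c,\tau)}=e_c+\sum_x\tau(x)\,e_{x,c},\qquad
v=\sum_x e_x+\sum_c e_c.
\]
Let $\cF$ contain the sets whose vectors have $v$ in their span. A set whose
vectors sum to $v$ has an element for every variable and every clause, hence at
least $q$ elements. If a set has exactly one for each, its sum is $v$ precisely
when the coordinates $e_{x,c}$ cancel, that is, when the assignments $\tau$
agree with the values $b$. This gives the first two parts, with $h_x=(x,1)$.

To the $w$ hypotheses of a group $G_h$ attach the vectors $f_1,\ldots,f_{w-1}$
and $v_h+f_1+\cdots+f_{w-1}$, where the $f_i$ are new independent vectors
private to the group. A sum equal to $v$ uses all or none of each group. So the
vectors of $B$ span $v$ if and only if $\{h\mid G_h\subseteq B\}\in\cF$. Attach
$v$ to the single manifestation $t$.

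Each linear functional assigns values to the hypotheses and to $t$ through their
vectors. These assignments form a linear space. Let $T$ be a system of
homogeneous equations for it, found by Gaussian elimination. Let $\lambda$ be
the functional that is $1$ on all $e_x$, $e_c$ and $f_i$, and $0$ on all
$e_{x,c}$. Since $q$ and the group sizes are odd, $\lambda$ makes every variable
true. Hence every equation of $T$ has an even number of variables and is
expressed by $\Gamma$, and every $B$ is consistent.

If $v$ is a sum of vectors of $B$, applying $\lambda$ shows that the sum has an
odd number of terms, so $B$ entails $t$. Otherwise some functional $\phi$ is $0$
on the vectors of $B$ and $1$ on $v$. Then $\lambda+\phi$ gives a model of
$T\wedge B\wedge\neg t$.
\end{proof}

We write $B_\sigma$ for the union of the groups $G_h$ with $h\in A_\sigma$.
Slightly different group sizes let us prescribe the order of these solutions.

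\begin{theorem}
\label{t-card}
For small $k\geq 2$, checking and relevance under $\leq$ are polynomial for
types 1 and 2. They are respectively DP-complete and \Th{2}-complete for types
3--6, and \Dtwo-complete and \Th{3}-complete for types 7 and 8.
\end{theorem}

\begin{proof}
{\em Membership.} The statements ``$N_s\geq k$'' and ``some solution of size $s$
contains $h$'' are in NP at level 1 and in \Stwo\ in general. Checking asks
whether $A$ is a solution, $N_{|A|}\geq k$ holds and $N_{|A|-1}\geq k$ fails.
Relevance is decided by querying both statements for all $s$ in parallel.

For types 1 and 2, Lemma~\ref{l-easy} decides $N_s\geq k$. Let $s$ be the least
size for which this holds; if there is none, no hypothesis is relevant. A
solution of size $s$ is either minimal or, by convexity, extends a solution of
size $s-1$ by one element. The minimal solutions are described by the sets
$E_i$, and there are fewer than $k$ solutions of size $s-1$. Both possibilities
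can thus be searched for $h$ in polynomial time.

{\em Hardness.} Let $C_1,\ldots,C_r$ be conditions of the level of $\Gamma$ on
the same variables, where $C_r$ has a model. With new variables $s_1,\ldots,s_r$
and $o$, form the condition stating that exactly one $s_i$ is true, that $C_i$
holds for this $i$, and that $o$ is true if and only if $i$ is odd. Apply
Lemma~\ref{l-weight} to it. With $W=2r+1$, give the group of $h_{s_i}$ size
$W+2i$ and all other groups size $W$.

A model $\sigma$ in which $s_i$ is true has $|B_\sigma|=qW+2i<(q+1)W$. A
solution of size less than $(q+1)W$ includes at most $q$ whole groups, and so
includes some $B_\sigma$. Hence the smallest solutions are exactly the
$B_\sigma$ that come from the first $C_i$ having a model.

For relevance, start from a padded instance of (C3). There are at least $k$
smallest solutions, so these are exactly the $k$-th best ones. An element of the
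group of $h_o$ is relevant if and only if the least index is odd.

For checking, start from a padded instance $(C,C')$ of (C2) on common variables.
Take $C_1=C'$ and $C_2=C^+$, and let $A$ be the solution given by the planted
model of $C_2$. If $C'$ has a model, at least $k$ solutions are smaller than
$A$. Otherwise $A$ is a smallest solution, and the number of smallest solutions
is one if $C$ has no model and more than $k$ if it has one. So $A$ is $k$-th
best if and only if $C$ has a model and $C'$ has none.
\end{proof}

When $k$ is written in binary, the solutions that precede position $k$ can no
longer be listed or guessed. They have to be counted.

\begin{theorem}
\label{t-bin}
For $k\geq 2$ given in binary, checking and relevance under each of $\void$,
$\subseteq$ and $\leq$ are polynomial for type 1, PP-complete for types 2--6,
and \PPNP-complete for types 7 and 8.
\end{theorem}

\begin{proof}
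{\em Membership.} For type 1, every quantity in Lemma~\ref{l-rank} is obtained
from the counts by size of $S[\emptyset,H]$, $S[\emptyset,A]$, $S[A,H]$ and
$S[\{h\},H]$, which Lemma~\ref{l-easy} provides. In general,
Lemma~\ref{l-rank} expresses each problem as a Boolean combination of
polynomially many statements ``at least $j$ solutions have a given
polynomial-time property''. These are in PP at level 1 and in \PPNP\ for
arbitrary theories. Closure under truth-table reductions gives the bounds.

{\em Hardness for types 3--8.} We reduce from (C4), using the standard device of
replication to make one term of a sum dominate. Let $c$ be the number of models
of $C^+$, so that the question is whether $c\geq K+1$. Apply
Lemma~\ref{l-weight} to $C^+$. Let $n=|H_0|$ and $d=n-q$, give all groups size
$2n+1$, and let $V=2^{2n+1}-1$. Each $A'\in\cF$ accounts for $V^{n-|A'|}$
solutions. Since $\cF$ has at most $2^n<V$ members,
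\[
cV^d\leq N<(c+1)V^d.
\]
Thus $c\geq K+1$ if and only if $N\geq k_0$, where $k_0=(K+1)V^d$.

Let $A=B_\sigma$ for the planted model, and let $h\in A$. With $k=k_0$, the
inequality $N\geq k_0$ is equivalent to checking $A$ under $\void$, and to the
relevance of $h$ under each ordering. For $\leq$ this holds because $A$ is a
smallest solution and all its supersets are solutions.

Under $\subseteq$ we have $\bel(A)=0$ and $\abv(A)=(V+1)^d-1$. So $N\geq k_0$ is
equivalent to checking $A$ with $k=k_0-\abv(A)$. This $k$ is at least $2$, since
$(V+1)^d\leq e^{d/V}V^d<2V^d$. Under $\leq$ there are $c$ smallest solutions, so
we check $A$ with $k=K+1$.

{\em Hardness for type 2.} With $M=\emptyset$ and a clause $\neg x\vee\neg y$
for each edge of a graph on $H$, the solutions are the independent sets. Let $F$
be the clausal form of $C$, with $q$ clauses. Take a vertex for each clause and
each assignment to its variables that satisfies it, and join two vertices if
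they disagree on a variable. Independent sets have at most $q$ elements, and
those with $q$ elements correspond to the models of $F$.

Let $n$ be the number of vertices. Replace each by $n+1$ pairwise nonadjacent
copies, joining copies of adjacent vertices, and let $V=2^{n+1}-1$. An old
independent set of size $j$ gives $V^j$ new ones. Let the new graph have $g$
vertices and $N'$ independent sets. As above, $C$ has at least $K$ models if and
only if $N'\geq K'$, where $K'=KV^q$.

Add a set $R$ of $2g+2$ pairwise nonadjacent vertices, each joined to all the
$g$ others. Then $N=N'+2^{|R|}-1$. For $k=K'+2^{|R|}-1$, the inequality
$N'\geq K'$ reads $k\leq N$. It is equivalent to $R$ being $k$-th best under
$\void$, and also under $\subseteq$, where $\bel(R)=2^{|R|}-1<k$ and
$\abv(R)=0$. It is equivalent to the relevance of any $h\in R$ under each
ordering, because $h$ is in solutions of all sizes from one to the largest.

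For checking under $\leq$, take $A\subseteq R$ with $g+1$ elements. Let
$\beta=\sum_{i=1}^{g}\binom{2g+2}{i}$ and
$\gamma=\binom{2g+2}{g+1}\geq 2^g\geq N'$. Then $N_g=N'+\beta$ and
$N_{g+1}=N'+\beta+\gamma$. For $k=K'+\beta+\gamma$ we always have $N_g<k$, and
$k\leq N_{g+1}$ holds if and only if $N'\geq K'$.
\end{proof}

Known solutions can be combined with a position. Suppose that a nonempty list
$L$ of minimal solutions is given, and that rankings are formed in
$\SOL(P)\setminus L$. Position one then gives exactly the second-best problems
of~\cite{ls}. The following corollary covers all later positions.

\begin{corollary}
For unrestricted theories and $k\geq 2$, the last row of Table~\ref{t-kth} also
holds when a given nonempty list of minimal solutions is removed first.
\end{corollary}

\begin{proof}
Under $\subseteq$ and $\leq$, Theorem~\ref{t-elim} eliminates the list. Under
$\void$, add ``not in $L$'' to the test for being a solution. For hardness,
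\cite[Lemma~1]{ls} turns $P$ in polynomial time into a problem whose solutions
are $\{s\}$ and the sets $A\cup\{r\}$ with $A\in\SOL(P)$, for new hypotheses $s$
and $r$. Take $L=\{\{s\}\}$.
\end{proof}

\section{Other Minimal Solution}

A ranking eventually reaches solutions that are not minimal. If these are
unwanted, the question is whether any minimal solution is still missing from the
known ones. Types 3, 4 and 5, which share a row of Table~\ref{t-kth}, now behave
in three different ways.

Two results from the literature are involved. Let {\sc Dual} be the problem of
deciding, given a hypergraph and a nonempty list of its minimal transversals,
whether it has another one. Fredman and Khachiyan~\cite{fk} solve it in time
$\ell^{o(\log\ell)}$ on inputs of size $\ell$. Khachiyan et al.~\cite{kbegm}
prove that, for two disjoint sets $H$ and $M$ of elements of a matroid given by
an independence oracle, the minimal subsets of $H$ that span $M$ can be listed
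in incremental polynomial time. That is, the first $j$ of them are produced, or
the list is found to be shorter, in time polynomial in $j$ and in the number of
elements.

\begin{table}[ht]
\centering
\small
\begin{tabular}{c|cccc}
type & $\void$ & $\subseteq$, $|L|$ bounded & $\subseteq$, $|L|$ unbounded &
$\leq$\\ \hline
1, 2 & P & P & P & P\\
3 & P & P & {\sc Dual} & NP\\
4 & P & P & P & NP\\
5 & P & P & NP & NP\\
6 & NP & NP & NP & NP\\
7 & coNP & coNP & \Stwo & \Stwo\\
8 & \Stwo & \Stwo & \Stwo & \Stwo
\end{tabular}
\caption{Other-best existence. {\sc Dual} denotes equivalence to that problem.
The remaining entries other than P denote completeness.}
\label{t-other}
\end{table}

Two of the entries have earlier roots. The hardness of finding an additional
explanation in monotone and Horn settings goes back to~\cite{byl,em}, and the
link between abduction and dualization is studied in~\cite{em}. We include
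proofs for the exact languages needed here.

\begin{theorem}
\label{t-oth}
For every finite language, other-best existence has the complexity shown in
Table~\ref{t-other}. Here ``bounded'' means at most any fixed positive constant.
Outside the third column, hardness holds already for $|L|=1$.
\end{theorem}

\begin{proof}
{\em Membership.} Under $\void$, another solution exists if and only if a member
of $L$ is $(|L|+1)$-th best, so Theorem~\ref{t-sub} applies. Under $\leq$ we
need a solution outside $L$ of the same size as the members of $L$. Under
$\subseteq$ we need a solution that includes no member of $L$, since any minimal
solution inside it is new. Guessing it gives NP at level 1 and \Stwo\ at
level~2. For types 1 and 2 it suffices to compare $|L|$ with $\prod_i|E_i|$, by
Lemma~\ref{l-easy}.

The remaining bounds concern $\subseteq$. For types 3, 4, 5 and 7, the set $H^+$
of individually consistent hypotheses is consistent. A solution including no
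member of $L$ therefore exists if and only if deleting from $H^+$ one element of
each member of $L$ can leave a solution. There are at most $|H|^{|L|}$ choices.
For bounded $|L|$ this is a polynomial algorithm at level 1. For type 7 it is a
disjunction of polynomially many entailments, which is in coNP.

For type 3, if $T\not\models m$ and no single element of $A\subseteq H^+$
entails $m$, the disjunction of the countermodels shows that $A$ does not entail
$m$. So the solutions are the transversals of the hypergraph on $H^+$ that has
an edge $\{h\in H^+\mid T\wedge h\models m\}$ for each $m\in M$ with
$T\not\models m$. This is a reduction to {\sc Dual}.

For type 4, the models of $T$ are the vectors $\mathbf{1}+v$, where $v$ ranges
over a linear space computed by Gaussian elimination. Each variable is a
coordinate functional on this space. A set $A$ entails $m$ if and only if the
functional of $m$ vanishes wherever those of $A$ do, that is, lies in their
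span. The minimal solutions are thus the minimal subsets of $H$ that span $M$ in
a binary matroid. Run the algorithm of~\cite{kbegm} until it stops or has
produced $|L|+1$ sets.

{\em Hardness.} Under $\leq$, for types 3--8, apply Lemma~\ref{l-weight} to
$C^+$ with groups of size one, and let $L$ contain the solution given by the
planted model. Another smallest solution exists if and only if $C$ has a model.

Under $\void$ and $\subseteq$, for types 6 and 8, use Lemma~\ref{l-isol} with
$L=\{A_0\}$. Any other solution includes a minimal one, which cannot be $A_0$.

For type 7 we apply Lemma~\ref{l-real} three times. First let $C$ have level 1.
Under $\void$, let $H=\{a\}$, and let the solutions be $\{a\}$ and, if $C$ has
no model, $\emptyset$. Under $\subseteq$, let $H=\{a,b\}$, and let the solutions
be the sets containing $a$ and, if $C$ has no model, $\{b\}$. With $L=\{\{a\}\}$
both problems are coNP-hard. Next let $C$ have level 2. Let the solutions be the
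subsets of $H_X$ that include a pair or belong to $\cU_C$. Since $|X|\geq 2$,
the $\subseteq$-minimal ones are the pairs and the models of $C$. Taking the
pairs as $L$ proves \Stwo-hardness.

For type 3, given a hypergraph, take its vertices as hypotheses and its edges as
manifestations, with $h\to e$ whenever $h\in e$. The solutions are the
transversals, so {\sc Dual} reduces to our problem.

For type 5, split the variables of a 3CNF $F$ into $r\geq 2$ nonempty blocks.
For block $i$, let $G_i$ have a hypothesis $g_{i,\sigma}$ for each assignment
$\sigma$ to the block. Let $M=\{t\}$, and let $T$ consist of the rules
\[
\begin{array}{ll}
\bigwedge G_i\to t, &\\[2pt]
\bigwedge(G_i\setminus\{g_{i,\sigma}\})\to p_i, &\\[2pt]
\bigwedge(G_i\setminus\{g_{i,\sigma}\})\to y_c &
 \mbox{if $\sigma$ makes a literal of the clause $c$ true,}\\[2pt]
\bigwedge_i p_i\wedge\bigwedge_c y_c\to t. &
\end{array}
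\]
All bodies are nonempty, so $\Gamma$ expresses the rules. Each $G_i$ is a
minimal solution, because its subsets derive no $p_j$ with $j\neq i$. Let
$L=\{G_1,\ldots,G_r\}$. A set that includes no $G_i$ is a solution if and only
if it misses exactly one hypothesis $g_{i,\sigma_i}$ of each $G_i$ and the
$\sigma_i$ together satisfy $F$. So another minimal solution exists if and only
if $F$ is satisfiable. With blocks of one variable the reduction is polynomial.
\end{proof}

The exponential time hypothesis (ETH) states that, for some $\varepsilon>0$,
satisfiability of 3CNFs in $n$ variables cannot be decided in time
$O(2^{\varepsilon n})$. A recent preprint of Kobayashi, Kurita and
Wasa~\cite{kkw} shows that {\sc Dual} has no polynomial algorithm under ETH. It
is used only for type 3 in the first part of the next corollary.

\begin{corollary}
Assume ETH.
\begin{enumerate}
\item The $\subseteq$-minimal solutions of problems over $\Gamma$ can be listed
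in time polynomial in the size of input and output if and only if $\Gamma$ has
type 1, 2 or 4.
\item For type 5, other-best existence under $\subseteq$ cannot be decided in
time $f(|L|)\,\ell^{o(|L|)}$ on inputs of size $\ell$, for any function $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
The algorithms for types 1, 2 and 4 were given above. Conversely, such an
algorithm decides other-best existence in polynomial time: run it for the time
allowed for the output $L$, and answer no exactly if it stops with that output.
For all other types Theorem~\ref{t-oth} shows the problem to be NP-hard or
equivalent to {\sc Dual}.

For the second part, use the reduction for type 5 with a fixed number $r$ of
blocks of nearly equal size. Then $|L|=r$ and
$\ell\leq 2^{O(n/r)}|F|^{O(1)}$. Choosing $r$ large would decide satisfiability
in time $O(2^{\varepsilon n})$ for any given $\varepsilon>0$.
\end{proof}

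Schmidt et al.~\cite{rep} call a list of solutions {\em $d$-representative}, for
$d\geq 1$, if every solution differs from some member of the list in at most $d$
hypotheses. They also study the variant in which only $\subseteq$-minimal
solutions are considered. For type 7, their Theorems 4.5 and 4.9 give
NP-hardness and coNP-hardness, against an upper bound of \Ptwo.

\begin{corollary}
For languages of type 7, deciding whether a given list is $d$-representative is
\Ptwo-complete in both variants, with $d$ part of the input.
\end{corollary}

\begin{proof}
A counterexample can be guessed and then verified with an NP oracle. For
hardness let $C$ be a condition of level 2 with $n\geq 2$ variables. If the set
of solutions is $\cU_C$, the list $\{H_X\}$ is $(n-1)$-representative if and
only if $C$ has no model. For the minimal variant, use the problem in the proof
of Theorem~\ref{t-oth} whose minimal solutions are the pairs and the models of
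$C$. A model differs from every pair in $n$ hypotheses. So the list of pairs is
$1$-representative if and only if $C$ has no model.
\end{proof}

\section{Conclusions}

We have classified checking and relevance for $k$-th best solutions with
$k\geq 2$, and the existence of another minimal solution, under three orderings
and over all finite Boolean constraint languages. The tables indicate which
method suits which case. For small $k$ and the void or subset ordering,
backtracking is enough for definite Horn and dual Horn languages. The
cardinality ordering is intractable beyond types 1 and 2, and with $k$ in binary
only type 1 avoids a hard counting problem. For unrestricted theories,
Theorem~\ref{t-elim} lets any solver for ordinary abduction continue past the
minimal solutions it has already found.

Several of the reductions use an unbounded number of manifestations, and the one
for type 2 uses none. The classification for exactly one manifestation is not
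determined here. For instance, the hypergraph of a dual Horn problem then has at
most one edge, and the connection with dualization disappears. Orderings based
on priorities, or on weights written in binary, also remain to be classified.

\end{document}
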